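\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{alg}[theorem]{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\title{Spectral gap of polar slice sampling without rotational invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
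\maketitle

\begin{abstract}
Rudolf and Sch\"ar showed that polar slice sampling has spectral gap at least $1/2$ for smooth, rotationally invariant targets that are log-concave along rays. They asked what happens for asymmetric or off-center targets. We determine the gap, up to universal constants, for every centered log-concave target in every dimension. It is of order $\alpha^{-2}$, where $\alpha$ is an explicit averaged measure of asymmetry. The same holds if the mean is within a fixed multiple of the typical radius from the origin. For such targets the gap is thus dimension-independent if and only if $\alpha$ stays bounded. For example, for centered elliptical targets the inverse gap is of order $1+\norm{d\Sigma/\tr\Sigma-I}_F^2$. Under log-concavity along rays alone we prove the lower bound $A/(1+A)$, where $A$ is the asymmetry parameter of Roberts and Rosenthal. This contains the bound $1/2$, and the resulting bound on the inverse gap is optimal up to an additive $1$.
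\end{abstract}

\noindent\textbf{Keywords:} MCMC, slice sampling, spectral gap, log-concave measures

\noindent\textbf{MSC Classification:} 65C05, 60J22, 52A40

\section{Introduction}\label{Sec:Intro}

Let $d\ge2$ and suppose that we wish to sample from a distribution
\[
 \pi(\mathrm{d}x)=Z^{-1}\varrho(x)\dd x
\]
on $\R^d$, where the function $\varrho\ge0$ can be evaluated but the constant $Z\in(0,\infty)$ is unknown. Most Markov chains for this task slow down as $d$ grows. Polar slice sampling (PSS), due to Roberts and Rosenthal \cite{RR02}, was designed to avoid this. It writes $\varrho=p_0\,p_1$ with
\[
 p_0(x):=\norm{x}^{1-d},\qquad p_1(x):=\norm{x}^{d-1}\varrho(x),
\]
where $\norm{\cdot}$ is the Euclidean norm, and moves as follows.

\begin{alg}\label{alg}
From the current state $x$:
\begin{enumerate}
\item Choose a threshold $t$ uniformly in $(0,p_1(x))$.
\item Choose the new state with density proportional to $p_0\,\ind_{\{p_1>t\}}$.
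\end{enumerate}
\end{alg}

We denote the transition kernel by $P$ and study its spectral gap $\gap_\pi(P)$. We call $\varrho$ \emph{log-concave along rays} if $r\mapsto\varrho(rx)$ is log-concave on $(0,\infty)$ for every $x\neq0$. For such targets the relevant object is the height of $p_1$ on the ray through $x$,
\[
 M(x):=\esssup_{r>0}p_1(rx).
\]
We measure how far $M$ is from being constant in two ways:
\begin{equation}\label{Eq:A_alpha}
 A:=\frac{\essinf_\pi M}{\esssup_\pi M},\qquad
 \alpha:=\inf\big\{a\ge1:\ \pi(M^{1/a})\,\pi(M^{-1/a})\le2\big\}.
\end{equation}
The number $A$ is the asymmetry parameter of \cite{RR02}, except that we ignore directions that carry no mass. We call $\alpha$ the \emph{mean asymmetry}. Rotationally invariant targets have $A=\alpha=1$.

\medskip
\noindent\textbf{Motivating illustration.}
Let $\pi$ be the centered Gaussian whose covariance has $k$ eigenvalues equal to $2$ and $d-k$ equal to $1$, where $1\le k\le d/2$. Then $A=2^{-(d-1)/2}$ for every $k$. Results that assume rotational invariance do not apply, and bounds in terms of $A$ cannot tell $k=1$ from $k=d/2$. Yet the behavior of PSS in these two cases is very different. By Corollary~\ref{Cor:explicit} below the gap is of order $1/k$, uniformly in $d$.

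\medskip
For targets that are log-concave along rays, \cite[Theorem~7]{RR02} bounds the total variation distance to $\pi$, from suitable initial states, in terms of $A$. Rudolf and Sch\"ar \cite[Theorem~3.13]{RS24}, extending a method of \cite{NRS21}, proved
\begin{equation}\label{Eq:RS}
 \gap_\pi(P)\ge 1/2
\end{equation}
if in addition $\varrho$ is rotationally invariant, twice differentiable along rays and vanishes at the boundary of its support. They left open how the gap behaves for asymmetric targets and for targets not centered at the origin. Sch\"ar \cite{Sch23} treated further rotationally invariant targets, including heavy-tailed ones, and a special asymmetric family. Recently \eqref{Eq:RS} was transferred in \cite{RS26}, with the constant $1/16$, to the implementable Gibbsian variant of PSS from \cite{SHR23}, again under rotational invariance.

We remove the symmetry assumption. Our main result, Theorem~\ref{Thm:main}, states that every log-concave target whose mean $m$ and covariance $\Sigma$ satisfy $\norm m^2\le\gamma\tr\Sigma$ obeys
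\begin{equation}\label{Eq:main}
 \frac{c_\gamma}{\alpha^2}\le\gap_\pi(P)\le\frac{25}{\alpha^2},
\end{equation}
where $c_\gamma>0$ depends only on $\gamma$. This identifies the order of the gap for each individual target, with no smoothness or conditioning assumption. If $\varrho$ is only log-concave along rays, we prove $\gap_\pi(P)\ge A/(1+A)$, of which \eqref{Eq:RS} is the case $A=1$.

As in \cite{NRS21,RS24}, we pass to the one-dimensional chain of thresholds. The lower bound in \eqref{Eq:main} then rests on the observation that a power of the threshold is the norm of a random vector which is, up to a mild weight, log-concave. We obtain an isoperimetric inequality for the logarithm of this norm from two tools of convex geometry. These are the dilation inequality of Nazarov, Sodin and Volberg \cite{NSV03} and the solution of the slicing problem by Klartag and Lehec \cite{KL25}.

Section~\ref{Sec:Prelim} fixes notation and lists the results we quote. Section~\ref{Sec:general} contains estimates for general slice sampling. In Section~\ref{Sec:PSS} we prove the main theorem, evaluate it for concrete targets and show that its assumptions are needed. Section~\ref{Sec:Con} discusses what remains open. Auxiliary results are proved in the appendix.

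\section{Preliminaries}\label{Sec:Prelim}

We write $\pi(f)=\int f\dd\pi$. For a $\pi$-reversible kernel $P$ the spectral gap is
\[
 \gap_\pi(P):=1-\norm{P-\pi}_{L_2(\pi)\to L_2(\pi)}.
\]
Its consequences for convergence rates and Monte Carlo errors are reviewed in \cite[Section~2]{RS24}. Throughout, $n:=d-1$, and a prime on a random variable denotes an independent copy.

For a real random variable $\xi$ and $b\ge0$ put
\[
 \Phi_\xi(b):=\E e^{b\xi}\;\E e^{-b\xi}=\E\cosh\big(b(\xi-\xi')\big).
\]
This function is non-decreasing and left-continuous. It satisfies $\Phi_\xi(b)\ge1+b^2\Var\xi$ and, by Jensen's inequality, $\Phi_\xi(tb)\le\Phi_\xi(b)^t$ for $t\in[0,1]$. With $X\sim\pi$ and $W:=-\log M(X)$, the product in \eqref{Eq:A_alpha} equals $\Phi_W(1/a)$. Hence
\begin{equation}\label{Eq:alpha}
 \Phi_W(1/\alpha)\le2,\qquad \alpha^2\ge\Var W,\qquad
 \alpha\le\frac{\max\{1,\log_2\Phi_W(b)\}}{b}\quad\text{for } b\in(0,1].
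\end{equation}

We use Cheeger's inequality on the line, see \cite{BH97}. If $\xi$ has a density $q$ with $\min\{\P(\xi<s),\P(\xi>s)\}\le\kappa\,q(s)$ for almost all $s$, then
\begin{equation}\label{Eq:Cheeger}
 \Var f(\xi)\le4\kappa^2\,\E f'(\xi)^2
\end{equation}
for all bounded Lipschitz $f$. The standard exponential distribution has $\kappa=1$.

We also need the following facts on a random vector $Y$ in $\R^j$ with log-concave density $f$. Here $C$ is a universal constant, and $Y$ need not be centered.
\begin{enumerate}[(F1)]
\item Marginals of $Y$, as well as $Y-Y'$, have log-concave densities. For convex sets $B_0,B_1$ and $t\in(0,1)$,
\[
 \P(Y\in(1-t)B_0+tB_1)\ge\P(Y\in B_0)^{1-t}\,\P(Y\in B_1)^t.
\]
These are consequences of the Pr\'ekopa--Leindler inequality, see \cite{BGVV14}.
\item $\E\norm Y^8\le C(\E\norm Y^2)^4$, by Borell's lemma, see \cite{BGVV14}.
\item $\E\log(\sup f/f(Y))\le j$ and $\Var\log f(Y)\le j$, see \cite{FMW16}.
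\item For every real polynomial $Q$ of degree two, $u>0$ and $t>1$,
\[
 \P\big(|Q(Y)|\ge u(2t^2-1)\big)\le\P\big(|Q(Y)|\ge u\big)^{(t+1)/2}.
\]
This is due to \cite{NSV03}. In this form it is \cite[Corollary~4]{Fra09}.
\item The largest eigenvalue of $\Cov Y$ is at most $C(\Var\norm Y^2)^{1/2}$. This is the Poincar\'e inequality of Bobkov \cite{Bob07}, applied to linear functions.
\item If $\Cov Y=I$, then $\sup f\le C^j$. This is the slicing theorem \cite{KL25}.
\end{enumerate}

\section{Spectral Gap Estimates}

We begin with results that hold for any factorization of $\varrho$ and then specialize to PSS.

\subsection{General Slice Sampling}\label{Sec:general}

Let $\varrho=\varrho_0\,\varrho_1$ with measurable $\varrho_i\ge0$, and let $P$ be the kernel of Algorithm~\ref{alg} with $\varrho_i$ in place of $p_i$. Let $X\sim\pi$, let $\zeta$ be an independent standard exponential variable, and set
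\[
 V:=-\log\varrho_1(X),\qquad S:=V+\zeta .
\]
Then $e^{-S}$ is the threshold drawn at $X$. In terms of the generalized level set function $\ell(t):=\int_{\{\varrho_1>t\}}\varrho_0(x)\dd x$ of \cite{RS24}, the density of $S$ is
\[
 q(s)=\E\big[e^{V-s}\ind_{\{V<s\}}\big]=Z^{-1}e^{-s}\ell(e^{-s}).
\]
In particular, $s\mapsto e^sq(s)$ is non-decreasing.

By \cite[Theorem~3.2]{RS24}, $P$ has the same gap as the chain of thresholds. The quadratic form of that chain is $g\mapsto\E\big(\E[g(S)\mid X]\big)^2$, which is non-negative. Therefore
\begin{equation}\label{Eq:var}
 \gap_\pi(P)=\inf_g\frac{\E\Var(g(S)\mid X)}{\Var g(S)},
\end{equation}
where the infimum is over all $g$ with $0<\Var g(S)<\infty$. By density, bounded $g$ suffice. Our first lemma turns \eqref{Eq:var} into statements about derivatives.

\begin{lemma}\label{Lem:tools}\leavevmode
\begin{enumerate}[(a)]
\item If $\Var f(V)\le\kappa\,\E f'(S)^2$ for all bounded Lipschitz $f$, then $\gap_\pi(P)\ge(1+\kappa)^{-1}$.
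\item If $\min\{\P(S<s),\P(S>s)\}\le\kappa\,q(s)$ for almost all $s$, then $\gap_\pi(P)\ge(1+2\kappa)^{-2}$.
\item For bounded Lipschitz $g$ we have $\gap_\pi(P)\Var g(S)\le4\,\E g'(S)^2$. Moreover, if $b^2<\gap_\pi(P)$, then $\Phi_S(b)\le(1-b^2/\gap_\pi(P))^{-4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For bounded $g$ let $f(v):=\E g(v+\zeta)=\int_v^\infty g(s)e^{v-s}\dd s$. This function is bounded and Lipschitz, and $g=f-f'$ almost everywhere. Integration by parts gives $\E(f^2-2ff')(v+\zeta)=f(v)^2$. Hence $\Var g(v+\zeta)=\E f'(v+\zeta)^2$, which is a special case of an identity of Efron and Johnstone \cite{EJ90}. So the numerator in \eqref{Eq:var} equals $\E f'(S)^2$.

Now (a) follows from $\Var g(S)=\Var f(V)+\E f'(S)^2$. In the situation of (b), the relation $g=f-f'$ and \eqref{Eq:Cheeger} give
\[
 (\Var g(S))^{1/2}\le(\Var f(S))^{1/2}+(\E f'(S)^2)^{1/2}\le(2\kappa+1)(\E f'(S)^2)^{1/2}.
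\]

The first claim of (c) follows from \eqref{Eq:var} and from \eqref{Eq:Cheeger} for $\zeta$. For the second we use the iteration of Aida and Stroock \cite{AS94}. Let $\xi$ be $S$ truncated to $[-N,N]$ and let $x:=b^2/\gap_\pi(P)$. The first claim, applied to $e^{\pm b\xi/2}$, yields $\Phi_\xi(b)\le(1-x)^{-2}\Phi_\xi(b/2)^2$. Since $\Phi_\xi(2^{-k}b)^{2^k}\to1$ and $1-4^{-k}x\ge(1-x)^{4^{-k}}$, we obtain
\[
 \Phi_\xi(b)\le\prod_{k\ge0}(1-4^{-k}x)^{-2^{k+1}}\le(1-x)^{-4}.
\]
Let $N\to\infty$ and apply Fatou's lemma.
\end{proof}

The proof of \eqref{Eq:RS} in \cite{RS24} rests on concavity of $s\mapsto\ell(e^{-s})$ on its whole support. We now show that concavity beyond some level is enough. A hypothesis of this kind was used for total variation bounds in \cite{RR99,RR02}.

\begin{theorem}\label{Thm:general}
Suppose that $\varrho_1\le1$ holds $\pi$-almost surely and that $s\mapsto\ell(e^{-s})$ is concave on $(a,\infty)$ for some $a>0$. Then
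\[
 \gap_\pi(P)\ge\frac1{1+e^a}.
\]
\end{theorem}

\begin{proof}
We verify the hypothesis of Lemma~\ref{Lem:tools}(a) with $\kappa=e^a$, assuming without loss of generality that $f(a)=0$. Put $\beta:=e^a-1$, $w_1:=\P(V\le a)$ and $w_2:=\P(V>a)$. The indices $1$ and $2$ on $\P$, $\E$ and $\Var$ indicate conditioning on these two events.

\emph{Step 1: the event $V\le a$.} For $v\in[0,a]$ the Cauchy--Schwarz inequality gives $f(v)^2\le\beta\int_v^af'(s)^2e^{v-s}\dd s$. Hence
\begin{equation}\label{Eq:step1}
 \E_1f(V)^2\le\beta I_1,\qquad I_1:=\E_1\big[f'(S)^2\ind_{\{S<a\}}\big].
\end{equation}
Since $V\ge0$, the density of $S$ under $\P_1$ at the point $a+z$, $z>0$, is at least $e^{-a-z}$.

\emph{Step 2: the event $V>a$.} The law of $V$ is $Z^{-1}e^{-v}$ times the Stieltjes measure of $v\mapsto\ell(e^{-v})$. So under $\P_2$ the variable $R:=V-a$ has a density $e^{-z}k(z)$ with $k$ non-increasing. Put
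\[
 \bar F(z):=\P_2(R>z),\qquad \omega(z):=e^z\bar F(z)=\int_0^\infty e^{-u}k(z+u)\dd u,\qquad N(z):=\int_0^zk(u)\dd u.
\]
Then $\omega(z)\le\min\{1,k(z)\}$. This implies $z\,\omega(z)\le N(z)$ and $\E_2(R-z)_+\le\bar F(z)$. The density of $S$ under $\P_2$ at $a+z$ is $q_2(z):=e^{-z}N(z)\ge z\bar F(z)$.

Fix $z$ and abbreviate $\bar F=\bar F(z)$, $\omega=\omega(z)$, $N=N(z)$. From $\int_0^z(1-u)e^{-u}\dd u=ze^{-z}$ we get
\[
 \int_0^z(z+1-u)e^{-u}k(u)\dd u=z+\int_0^z(1-u)e^{-u}(k(u)-\omega)\dd u\le z(1-\omega)+N.
\]
Consequently
\[
 \E_2\big[(R-R')\ind_{\{R'<z<R\}}\big]\le\bar F\cdot\big(z(1-\omega)+N\big)
 =e^{-z}\big(z\omega(1-\omega)+\omega N\big)\le q_2(z).
\]
As in Chernoff's argument \cite{Che81}, the Cauchy--Schwarz inequality now gives
\begin{equation}\label{Eq:step2}
 \Var_2f(V)\le\E_2\Big[\ind_{\{R'<R\}}(R-R')\int_{R'}^Rf'(a+z)^2\dd z\Big]\le\E_2f'(S)^2=:I_2 .
\end{equation}

\emph{Step 3: combination.} If $w_1w_2=0$, we are done by \eqref{Eq:step1} or \eqref{Eq:step2}. Otherwise the two lower bounds on the density of $S$, together with $\bar F(z)\le e^{-z}$, show that
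\[
 e^a\,\E f'(S)^2\ge e^aw_1I_1+w_2I_2+w_1I,\qquad I:=\int_0^\infty f'(a+z)^2\bar F(z)(1+yz)\dd z,
\]
where $y:=\beta w_2/w_1$. Let $m_i:=\E_if(V)$. By \eqref{Eq:step1} we have $m_1^2\le\beta I_1$. Since $m_2=\int_0^\infty f'(a+z)\bar F(z)\dd z$, we also have $m_2^2\le IJ$ with $J:=\int_0^\infty e^{-z}(1+yz)^{-1}\dd z$. The decomposition
\[
 \Var f(V)=w_1\big(\E_1f(V)^2-m_1^2\big)+w_2\Var_2f(V)+w_1w_2(m_1-m_2)^2
\]
therefore leads to
\[
 e^a\,\E f'(S)^2-\Var f(V)\ge w_1\Big(\frac{1+\beta}{\beta}\,m_1^2+\frac{m_2^2}J-w_2(m_1-m_2)^2\Big).
\]
By Cauchy--Schwarz the right-hand side is non-negative if $\frac{\beta}{1+\beta}+J\le\frac1{w_2}=1+\frac\beta y$, that is, if
\[
 J\le\frac\beta y+\frac1{1+\beta}.
\]
For $y\le1$ the right-hand side is at least $1\ge J$. For $y>1$ it is at least $2y^{-1/2}-y^{-1}\ge y^{-1/2}$, while $1+yz\ge2\sqrt{yz}$ gives $J\le\Gamma(1/2)/(2\sqrt y)\le y^{-1/2}$.
\end{proof}

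\subsection{Polar Slice Sampling}\label{Sec:PSS}

From now on $\varrho_i=p_i$, so that $P$ is the kernel of PSS. The following is our main result.

\begin{theorem}\label{Thm:main}
Let $d\ge2$ and let $A$ and $\alpha$ be given by \eqref{Eq:A_alpha}.
\begin{enumerate}[(i)]
\item If $\varrho$ is log-concave along rays, then
\[
 \frac A{1+A}\le\gap_\pi(P)\le\frac{25}{\alpha^2}.
\]
\item For every $\gamma\ge0$ there is $c_\gamma>0$, depending on nothing else, with the following property. If $\varrho$ is log-concave and the mean $m$ and covariance $\Sigma$ of $\pi$ satisfy $\norm m^2\le\gamma\tr\Sigma$, then
\[
 \frac{c_\gamma}{\alpha^2}\le\gap_\pi(P)\le\frac{25}{\alpha^2}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
We comment on the statement.
\begin{itemize}
\item For rotationally invariant $\varrho$, part (i) gives \eqref{Eq:RS} without the differentiability and boundary conditions of \cite{RS24}. Its proof uses only that $p_1$ is log-concave along rays.
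\item Consider log-concave targets in growing dimension with a common $\gamma$, for example centered ones. By part (ii), their gaps are bounded away from zero if and only if $\alpha$ is bounded.
\item Since $\Phi_W(1)\le1/A$, \eqref{Eq:alpha} gives $\alpha\le\max\{1,\log_2(1/A)\}$. So under the assumptions of (ii) the inverse gap is at most of order $\log^2(e/A)$, rather than $1/A$. Even this can be far from the truth, as the illustration in Section~\ref{Sec:Intro} shows.
\item Examples~\ref{Ex:A} and~\ref{Ex:gamma} show that the lower bound in (i) is essentially optimal and that neither hypothesis of (ii) can be dropped.
\end{itemize}
\end{remark}

We first compare $S$ with $W=-\log M(X)$.

\begin{lemma}\label{Lem:rays}
Let $\varrho$ be log-concave along rays. Then $s\mapsto\ell(e^{-s})$ is concave on $(\esssup W,\infty)$, and for $b\in(0,1)$
\[
 (1+b)^{-2}\,\Phi_W(b)\le\Phi_S(b)\le(1-b)^{-2}\,\Phi_W(b).
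\]
\end{lemma}

\begin{proof}
In polar coordinates $x=r\theta$, the measure $p_0(x)\dd x$ is the product of $\mathrm dr$ and the surface measure $\sigma$. For almost every $\theta$ the function $r\mapsto p_1(r\theta)$ is log-concave and integrable, so $M(\theta)<\infty$. If $M(\theta)>0$ and $z>0$, let $w_\theta(z)$ be the length of the interval $\{r>0:p_1(r\theta)>M(\theta)e^{-z}\}$. These intervals are the sections of a convex set in the $(r,z)$-plane. Hence $w_\theta$ is positive and concave on $(0,\infty)$. For $s>\esssup W$ we have
\[
 \ell(e^{-s})=\int_{\{M>0\}}w_\theta(s+\log M(\theta))\,\sigma(\mathrm d\theta),
\]
which proves the first claim.

Given $X/\norm X=\theta$, the variable $W$ is constant, and $S-W$ has a density proportional to $e^{-z}w_\theta(z)$ on $(0,\infty)$. Since $w_\theta(z)/z$ is non-increasing, this law is stochastically dominated by the one with density $ze^{-z}$. So the conditional expectation of $e^{b(S-W)}$ lies in $[1,(1-b)^{-2}]$, and that of $e^{-b(S-W)}$ lies in $[(1+b)^{-2},1]$. The second claim follows.
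\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:main}(i)]
For the lower bound we may assume $A>0$ and, after multiplying $\varrho$ by a constant, $\esssup_\pi M=1$. By Lemma~\ref{Lem:rays}, Theorem~\ref{Thm:general} applies with every $a>\log(1/A)$.

For the upper bound we may assume that the gap is positive. With $b:=\gap_\pi(P)^{1/2}/5$, Lemmas~\ref{Lem:rays} and~\ref{Lem:tools}(c) give $\Phi_W(b)\le(6/5)^2(25/24)^4<2$. Hence $\alpha\le1/b$.
\end{proof}

It remains to prove the lower bound in (ii). Until that proof is complete, $\varrho$ satisfies the hypotheses of (ii), $\alpha$ is finite, and $c,C$ are positive constants that depend only on $\gamma$ and may change from line to line. Dilating $\R^d$ or multiplying $\varrho$ by a constant only shifts $V$, $S$ and $W$. We may therefore assume
\[
 \sup\varrho=1,\qquad\E\norm X^2=1,\qquad\text{so that}\qquad\norm m\le1,\qquad\tr\Sigma\ge(1+\gamma)^{-1}.
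\]

Let $\varphi:=-\log\varrho\ge0$ and $U:=\varphi(X)+\zeta$. The pair $(X,U)$ has density $Z^{-1}e^{-u}$ on $\{u>\varphi(x)\}$, and $S=U-n\log\norm X$. Define
\[
 \tau:=e^{-U/n},\qquad Y:=\tau X,\qquad\text{so that}\qquad\norm Y=e^{-S/n}.
\]
We use the letter $\tau$ also for the corresponding coordinate. The substitution gives $\mathrm dx\dd u=n\tau^{-d-1}\dd y\dd\tau$. Thus the law $\mu$ of $(Y,\tau)$ has density $nZ^{-1}\tau^{-2}$ on
\[
 K:=\big\{(y,\tau)\in\R^d\times(0,1):\ \tau\varphi(y/\tau)+n\tau\log\tau<0\big\}.
\]
This set is convex, because both summands are convex functions of $(y,\tau)$. It is a ratio-of-uniforms region in the sense of \cite{KM77}. The convexity of such regions was exploited in \cite{Ley00}.

Let $\nu$ be the uniform distribution on $K$, that is, $\nu=\tau^2\mu/\E\tau^2$. By (F3) we have $\E U\le d+1\le3n$, so $e^{-6}\le\E\tau^2\le1$ by Jensen's inequality. Hence
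\begin{equation}\label{Eq:mu_nu}
 \tau^2\mu\le\nu\le e^6\tau^2\mu\le e^6\mu .
\end{equation}
Let $\widetilde Y$ be distributed as the $y$-marginal of $\nu$. By (F1) it has a log-concave density. It inherits the following properties from $\pi$.

\begin{lemma}\label{Lem:transfer}
Let $b:=n/(2\alpha)$ and $v^2:=\tr\Cov\widetilde Y$, and let $\lambda_1$ be the largest eigenvalue of $\Cov\widetilde Y$. Then
\[
 \E\norm{\widetilde Y}^2\le e^6,\qquad\Phi_{\log\norm{\widetilde Y}}(b)\le8e^{12},\qquad\lambda_1\le C/b,\qquad v\ge c .
\]
\end{lemma}

\begin{proof}
We have $\norm Y\le\norm X$. By Lemma~\ref{Lem:rays} and \eqref{Eq:alpha} we also have $\Phi_{\log\norm Y}(b)=\Phi_S(1/(2\alpha))\le8$. So the first two bounds follow from \eqref{Eq:mu_nu}.

Let $L:=\log(\norm{\widetilde Y}/\norm{\widetilde Y'})$. Since $\E\cosh(bL)\le8e^{12}$, we have $\E L^4\le C/b^4$. Moreover,
\[
 \big|\norm{\widetilde Y}^2-\norm{\widetilde Y'}^2\big|\le2|L|\max\{\norm{\widetilde Y},\norm{\widetilde Y'}\}^2.
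\]
Cauchy--Schwarz and (F2) give $\Var\norm{\widetilde Y}^2\le C/b^2$, and (F5) gives the third bound.

For the last bound, \eqref{Eq:mu_nu} yields
\begin{equation}\label{Eq:v}
 2v^2\ge\E\big[(\tau\tau')^2\norm{\tau X-\tau'X'}^2\big].
\end{equation}
By (F1), (F2) and the Paley--Zygmund inequality, $\norm{X-X'}^2\ge\tr\Sigma$ has probability at least $c$. Now use symmetry, (F3) and the inequalities of Markov and Chebyshev. They show that with probability at least $c$ the pair $(X,X')$ satisfies all of
\[
 \norm{X-X'}\ge c,\quad\norm{X'}\le\norm X\le C,\quad\varphi(X),\varphi(X')\le Cn,\quad|\varphi(X)-\varphi(X')|\le C\sqrt n .
\]
Restrict the expectation in \eqref{Eq:v} to this event and to $\zeta,\zeta'\le1$. There we have $\tau,\tau'\ge c$, $\norm X\ge c$ and $|\tau-\tau'|\le|U-U'|/n\le C/\sqrt n$. Hence
\[
 \norm{\tau X-\tau'X'}\ge\tau\norm{X-X'}-|\tau-\tau'|\,\norm{X'}\ge c-C/\sqrt n ,
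\]
which proves $v\ge c$ for $n\ge n_0(\gamma)$. On the same event, given $X,X',\zeta'$ and $\zeta\le1$, the variance of $\tau=e^{-\varphi(X)/n}e^{-\zeta/n}$ is at least $c/n^2$. This gives $v\ge c/n$, which covers $n<n_0(\gamma)$.
\end{proof}

In what follows, $r>0$ and $s\in\R$ are always linked by $s=-n\log r$. Thus $\P(S>s)=\mu(\norm y<r)$, and for almost all $r$
\begin{equation}\label{Eq:density}
 r\,\frac{\mathrm d}{\mathrm dr}\,\mu(\norm y<r)=n\,q(s).
\end{equation}
The measures $\mu$ and $\nu$ are comparable except where $\tau$ is small. The next lemma allows us to discard part of that region.

\begin{lemma}\label{Lem:trim}
Let $\eta\in(0,1]$, $\tau_*:=e^{-2-8/\eta}$ and $\tau_r:=\min\{\tau_*,r/\eta\}$. Then, for all $r>0$,
\begin{align*}
 \P(S<s)&\le2\,\mu(\norm y>r,\ \tau>\tau_r),\\
 \P(S>s)&\le2\,\mu(\norm y<r,\ \tau>\tau_r)+7q(s).
\end{align*}
\end{lemma}

\begin{proof}
Let $\varepsilon:=\eta/(4d)$. In the coordinates $(x,u)$ consider the injective map
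\[
 \Psi(x,u):=(\hat x,u-1),\qquad\hat x:=(1-\varepsilon)x+\varepsilon m,
\]
on the part of $\{u>\varphi(x)\}$ where $\tau\le\tau_r$. There $u\ge2n(1+4/\eta)\ge d+1/\varepsilon$. By Jensen's inequality and (F3) we have $\varphi(m)\le d$, so
\[
 \varphi(\hat x)<(1-\varepsilon)u+\varepsilon d\le u-1.
\]
Hence $\Psi$ maps into $\{u>\varphi(x)\}$, and it multiplies probabilities by $e(1-\varepsilon)^d\ge3e/4>2$.

Put $R:=r/\tau\ge\eta$ and note that $\varepsilon\norm m\le R/(4d)$. The $y$-coordinate of the image point is $e^{1/n}\tau\hat x$. If $\norm y>r$, then $\norm x>R$ and $\norm{\hat x}>R(1-\frac1{2d})\ge Re^{-1/n}$. So the image again satisfies $\norm y>r$, and
\[
 2\,\mu(\norm y>r,\ \tau\le\tau_r)\le\P(S<s).
\]
If $\norm y<r$, then $\norm{\hat x}<R(1+\frac1{4d})\le Re^{1/n}$. So the image satisfies $\norm y<re^{2/n}$, and
\[
 2\,\mu(\norm y<r,\ \tau\le\tau_r)\le\P(S>s-2)\le\P(S>s)+(e^2-1)q(s).
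\]
The last step uses that $e^sq(s)$ is non-decreasing. Rearranging the two inequalities gives the claims.
\end{proof}

We now apply Lemma~\ref{Lem:packing} to $\widetilde Y$. It provides universal constants $\varepsilon_1\le\varepsilon_0$ and points $z_1,\dots,z_J$. We fix
\[
 \delta:=\varepsilon_0v,\qquad\eta:=\min\{1,\delta/4\},\qquad r_1:=\min\{\varepsilon_1v,\eta\tau_*\},
\]
with $\tau_*$ as in Lemma~\ref{Lem:trim}. By Lemma~\ref{Lem:transfer} we have
\begin{equation}\label{Eq:constants}
 \delta,\eta,\tau_*,r_1\ge c,\qquad\norm{z_j}\le C,\qquad\log J\ge\max\{1,cn/\alpha\}.
\end{equation}
The next lemma treats small radii by showing that the mass of small balls grows quickly. For the uniform distribution on a symmetric convex body, the exponent of this growth is known to be monotone in the radius \cite{CR23}. A packing argument replaces that property here.

\begin{lemma}\label{Lem:far}
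For almost all $r<r_1$ we have $\P(S>s)\le C\alpha\,q(s)$.
\end{lemma}

\begin{proof}
Fix $r<r_1$ at which \eqref{Eq:density} holds. Then $\tau_r=r/\eta$, and $t:=r/\delta$ satisfies $t\le\tau_r/4<1$. By (F1), the function $G(r',w):=\nu(\norm y<r',\ \tau<w)$ is log-concave on $(0,\infty)^2$. For $w\ge\tau_r$ consider the convex sets
\[
 B_0:=K\cap\{\norm y<r,\ \tau<w\},\qquad B_j:=K\cap\{\norm{y-z_j}<2\delta\},\quad j=1,\dots,J.
\]
Since $r<\varepsilon_1v$, Lemma~\ref{Lem:packing} gives $\nu(B_j)\ge\nu(B_0)$. So, by (F1), each of the sets
\[
 (1-t)B_0+tB_j\subset\{\norm{y-tz_j}<3r,\ \tau<w+t\}
\]
has $\nu$-measure at least $G(r,w)$. These sets are disjoint, because $\norm{tz_i-tz_j}\ge6r$ for $i\ne j$. Also $\norm{tz_j}\le Cr$ and $w+t\le\frac54w$. Hence, for some $L\le C$,
\[
 G\big((1+L)r,\tfrac54w\big)\ge J\,G(r,w).
\]
By log-concavity it follows that, for $h\in(0,1)$ and $w\ge\tau_r$,
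\begin{equation}\label{Eq:growth}
 G\big((1+hL)r,(1+\tfrac h4)w\big)\ge J^h\,G(r,w).
\end{equation}

Keeping $\tau_r$ fixed, define
\[
 H(r'):=\int_{\tau_r}^\infty2w^{-3}G(r',w)\dd w=\int_{\{\norm y<r'\}}\max\{\tau,\tau_r\}^{-2}\dd\nu .
\]
Integrating \eqref{Eq:growth} against $2w^{-3}$ and rescaling $w$ yields $(1+\frac h4)^2H((1+hL)r)\ge J^hH(r)$. With \eqref{Eq:mu_nu} we obtain
\[
 \big(J^h(1+\tfrac h4)^{-2}-1\big)H(r)\le H((1+hL)r)-H(r)\le e^6\mu\big(r\le\norm y<(1+hL)r\big).
\]
Divide by $h$ and let $h\to0$. By \eqref{Eq:density} this gives $(\log J-\frac12)H(r)\le e^6Ln\,q(s)$, and so $H(r)\le C\alpha\,q(s)$ by \eqref{Eq:constants}. Finally, $\mu(\norm y<r,\ \tau>\tau_r)\le H(r)$ by \eqref{Eq:mu_nu}. The claim follows from Lemma~\ref{Lem:trim} and $\alpha\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:main}(ii)]
The upper bound is contained in (i). By Lemma~\ref{Lem:tools}(b), the lower bound follows once we show that
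\begin{equation}\label{Eq:goal}
 \min\{\P(S<s),\P(S>s)\}\le C\alpha\,q(s)
\end{equation}
for almost all $s$. For $r<r_1$ this is Lemma~\ref{Lem:far}, so let $r\ge r_1$.

Let $F$ be the distribution function of $\norm{\widetilde Y}$. It is absolutely continuous and, by (F1), log-concave. Since $\tau_r\ge c$, Lemma~\ref{Lem:trim} and \eqref{Eq:mu_nu} give
\begin{equation}\label{Eq:compare}
 \min\{\P(S<s),\P(S>s)\}\le C\min\{1-F(r),F(r)\}+7q(s).
\end{equation}
By Lemmas~\ref{Lem:transfer} and~\ref{Lem:upper}, almost all $u>0$ with $F(u)\ge1/2$ satisfy $uF'(u)\ge cb(1-F(u))$. Choose such a point $u_0$ with $F(u_0)\le3/4$. Markov's inequality gives $u_0\le2e^3$, so $F'(u_0)\ge cb$. If $0<F(r)<1/2$ and $F'(r)$ exists, then log-concavity implies
\[
 \frac{rF'(r)}{F(r)}\ge\frac{r_1F'(u_0)}{F(u_0)}\ge cb.
\]
Thus, for almost all $r\ge r_1$,
\[
 \min\{1-F(r),F(r)\}\le\frac{C\,rF'(r)}{b}\le\frac{C\,n\,q(s)}b\le C\alpha\,q(s),
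\]
where the second step uses \eqref{Eq:mu_nu} and \eqref{Eq:density}. Together with \eqref{Eq:compare} this proves \eqref{Eq:goal}.
\end{proof}

For concrete targets $\alpha$ can often be evaluated. Theorem~\ref{Thm:main}(ii) and Lemma~\ref{Lem:compute} give the following. Here $\asymp$ means equality up to universal factors, and $\norm\cdot_F$ is the Frobenius norm.

\begin{corollary}\label{Cor:explicit}\leavevmode
\begin{enumerate}[(a)]
\item Let $\Sigma$ be positive definite and let $\varrho(x)=\exp(-\phi(\norm{\Sigma^{-1/2}x}))$, where $\phi\colon[0,\infty)\to\R\cup\{\infty\}$ is convex and non-decreasing. Then
\[
 \gap_\pi(P)^{-1}\asymp1+\Big\lVert\frac{d\,\Sigma}{\tr\Sigma}-I\Big\rVert_F^2 .
\]
\item Let $\pi=\mathcal N(m,I)$ with $\norm m\le\sqrt d$. Then $\gap_\pi(P)^{-1}\asymp1+\norm m^2$.
\end{enumerate}
\end{corollary}

We close the section with the two examples announced above.

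\begin{example}\label{Ex:A}
Fix $A\in(0,1)$ and $\delta>0$. Let $B$ be the part of the shell $\{1<\norm x<1+\delta\}$ that lies in a narrow symmetric double cone. Let $\varrho$ equal $1$ on $B$, $A$ on the rest of the shell, and $0$ elsewhere. This target is centered, is log-concave along rays and has asymmetry parameter $A$.

On $B$ we have $p_1>1$, and leaving $B$ requires a threshold below $A(1+\delta)^n$. The test function $\ind_B$ therefore gives $\gap_\pi(P)\le A(1+\delta)^n/(1-\pi(B))$. This bound tends to $A$ as $\delta$ and the cone shrink. So, in every dimension, the supremum of the inverse gap over the targets of Theorem~\ref{Thm:main}(i) with given $A$ lies between $1/A$ and $1/A+1$. Since $\alpha\le\max\{1,\log_2(1/A)\}$, the example also shows that (ii) fails under log-concavity along rays alone.
\end{example}

\begin{example}\label{Ex:gamma}
We exhibit log-concave targets with $\alpha\le C$ and $\gap_\pi(P)\le C/d^2$, where $C$ is universal. Let $n\ge4$ and $\delta:=1/n$. Let $\varrho$ be the indicator of the truncated cone
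\[
 \big\{x:\ \delta^2/8<x_1<1,\ \norm{(x_2,\dots,x_d)}<\varepsilon(x_1+\delta)\big\},
\]
with $\varepsilon$ so small that $\norm x\le e^{1/n}x_1$ on it. Then $-1\le V\le-n\log X_1$. The coordinate $X_1$ has density $(x+\delta)^n/z$, with a normalizing constant $z\ge1/(2d)$. We have
\[
 (x+\delta)^n\le e\,x^{n/2}\ \text{ on }[\delta^2,1],\qquad\delta^n\le(x+\delta)^n\le e\,\delta^n\ \text{ on }[0,\delta^2].
\]
The first bound holds because $x+\delta\le(1+\delta)\sqrt x$ on $[\delta^2,1]$. It follows that $\E X_1^{-n/4}\le2de(4/n+\delta^2)\le C$. Hence $\Phi_S(1/4)\le C$, and $\alpha\le C$ by Lemma~\ref{Lem:rays} and \eqref{Eq:alpha}.

With $s_1:=-n\log\delta^2$, the same bounds give
\begin{align*}
 \P(S>s_1)&\le\E\min\{1,(\delta^2/X_1)^n\}\le2e\,\delta^{n+2}/z\le1/2,\\
 \P(S>s_1+n)&\ge\P(X_1<\delta^2/4)\ge\delta^{n+2}/(8z).
\end{align*}
Lemma~\ref{Lem:tools}(c) with $g(s):=\min\{1,(s-s_1)_+/n\}$ now yields $\gap_\pi(P)\le128e/n^2$. So the constant $c_\gamma$ must depend on $\gamma$.
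\end{example}

\section{Concluding Remarks}\label{Sec:Con}

For log-concave targets whose mean is not far from the origin, the gap of PSS is governed by the single number $\alpha$. This settles, for that class, the question of \cite{RS24} about asymmetric and off-center targets. Rotational invariance is not needed for a dimension-independent gap. On the other hand, a bounded condition number is not enough, as the case $k=\lfloor d/2\rfloor$ of the illustration shows. Corollary~\ref{Cor:explicit} also tells how accurate an affine preprocessing has to be in the two model cases. The error in the normalized covariance must stay bounded in Frobenius norm, and the error in the mean must stay bounded in Euclidean norm.

Two limitations should be noted. First, $c_\gamma$ is not explicit, since it involves the universal constants in (F2), (F5) and (F6), and we do not know its optimal dependence on $\gamma$. Second, our lower bounds concern the ideal sampler of Algorithm~\ref{alg}. By the comparison of Dirichlet forms in \cite{PRSW24}, the upper bound $25/\alpha^2$ passes to every hybrid version with reversible, positive on-slice kernels. A lower bound for the Gibbsian variant of \cite{SHR23} in terms of $\alpha$ would require control of its on-slice kernels beyond the rotationally invariant setting of \cite{RS26}. We do not address this here.

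\appendix
\section{Auxiliary Results}

The first lemma turns concentration of $\log\norm Y$ into an isoperimetric bound for its upper tail. Related inequalities for polynomial images of uniform distributions on convex bodies can be found in \cite{AK18}.

\begin{lemma}\label{Lem:upper}
Let $Y$ have a log-concave density on $\R^d$, and let $F$ be the distribution function of $\norm Y$. Suppose that $\Phi_{\log\norm Y}(b)\le\Lambda$ for some $b>0$. Then there is $c_\Lambda>0$, depending only on $\Lambda$, such that
\[
 rF'(r)\ge c_\Lambda\,b\,(1-F(r))
\]
whenever $F(r)\ge1/2$ and $F'(r)$ exists.
\end{lemma}

\begin{proof}
We may assume that $p:=1-F(r)\in(0,1/2]$. Let $G$ be the distribution function of $\norm Y^2/r^2$. It is absolutely continuous on $\R$, and $G'(1)=rF'(r)/2$. Put $\Delta:=\frac2b\log(40\Lambda/p^2)$. Two applications of Markov's inequality give
\[
 p\,G(1-\Delta)\le\P(\norm Y>r)\,\P\big(\norm Y\le re^{-\Delta/2}\big)\le\Lambda e^{-b\Delta/2}=p^2/40 .
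\]
So there is a point $a\in(1-2\Delta,1-\Delta)$, possibly negative, at which $G$ is differentiable with $G'(a)\le p/(40\Delta)$. Moreover, $\bar p:=p+G(a)$ lies in $[p,\frac{41}{40}p]$.

Apply (F4) with $Q(y):=\norm y^2/r^2-\frac{1+a}2$ and $u:=\frac{1-a}2\le\Delta$. Both sides of (F4) equal $\bar p$ at $t=1$. Comparing their derivatives at $t=1$ gives
\[
 8\Delta\big(G'(1)+G'(a)\big)\ge\bar p\log(1/\bar p)\ge p\big(\log(1/p)-\tfrac1{40}\big).
\]
Since $\frac1{40}+\frac15\le\frac12\log2$, it follows that $8\Delta\,G'(1)\ge\frac12p\log(1/p)$. Finally, $\Delta\le C_\Lambda\log(1/p)/b$ because $p\le1/2$.
\end{proof}

The second lemma finds many well separated balls, each at least as heavy as a small ball around the origin. The link between the slicing problem and small ball estimates that we use goes back to \cite{DP10}.

\begin{lemma}\label{Lem:packing}
There are universal constants $0<\varepsilon_1\le\varepsilon_0$ with the following property. Let $Y$ have a log-concave density on $\R^d$, let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Cov Y$, and let $v^2$ be their sum. Then there are points $z_1,\dots,z_J$, with $\log J\ge\max\{1,v^2/(2\lambda_1)\}$, such that for all $i\ne j$
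\[
 \norm{z_j-\E Y}\le2v,\qquad\norm{z_i-z_j}\ge6\varepsilon_0v,\qquad
 \P(\norm{Y-z_j}<2\varepsilon_0v)\ge\P(\norm Y<\varepsilon_1v).
\]
\end{lemma}

\begin{proof}
We may assume $v=1$. Put $t_k:=\sum_{i\ge k}\lambda_i$, with $\lambda_{d+1}=t_{d+1}=0$. We first show that there is a universal $c_1\in(0,1]$ such that
\begin{equation}\label{Eq:smallball}
 \P\big(\norm{Y-z}<c_1\eta\sqrt{t_k}\big)\le\eta^k\qquad\text{for all }z\in\R^d,\ 1\le k\le d,\ \eta\in(0,1].
\end{equation}
Let $\sqrt{\lambda_i}\,\xi_i$ be the coordinates of $Y-z$ in an eigenbasis of $\Cov Y$. The vector $(\xi_1,\dots,\xi_j)$ is log-concave with identity covariance. A ball of radius $\sqrt j$ in $\R^j$ has volume at most $5^j$. So by (F6) we can choose $c_1$ such that
\[
 \P(\xi_1^2+\dots+\xi_j^2<c_1^2\eta^2j)\le(\eta/2)^j\qquad\text{for all }j.
\]
With probability at least $1-\eta^k$, none of these events with $j\ge k$ occurs. In that case, summation by parts gives
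\[
 \norm{Y-z}^2=\sum_{j=1}^d(\lambda_j-\lambda_{j+1})\sum_{i\le j}\xi_i^2\ge c_1^2\eta^2\sum_{j\ge k}j(\lambda_j-\lambda_{j+1})\ge c_1^2\eta^2t_k .
\]
This proves \eqref{Eq:smallball}. We set $\varepsilon_0:=c_1/128$, $N:=1+4/\varepsilon_0$ and $\varepsilon_1:=c_1\varepsilon_0/(8N)$.

Let $k$ be the largest index with $t_k>\varepsilon_0^2/4$, and let $\Pi$ be the projection onto the span of the first $k$ eigenvectors. By Markov's inequality, the set
\[
 \big\{y:\ \norm{\Pi(y-\E Y)}\le2,\ \norm{(I-\Pi)(y-\E Y)}\le\varepsilon_0\big\}
\]
has probability at least $1/2$. The $k$-dimensional ball of radius $2$ has an $\varepsilon_0$-net with at most $N^k$ points. Hence this set is covered by at most $N^k$ open balls of radius $2\varepsilon_0$ whose centers are within distance $2$ of $\E Y$.

Call such a ball heavy if its probability is at least $(4N)^{-k}$. The other balls have total probability at most $1/4$, so the union of the heavy ones has probability at least $1/4$. By \eqref{Eq:smallball} with $\eta=1/(4N)$, each heavy ball has probability at least $\P(\norm Y<\varepsilon_1)$.

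Let $z_1,\dots,z_J$ be a maximal family of centers of heavy balls with mutual distances at least $6\varepsilon_0$. The open balls of radius $8\varepsilon_0$ around these points cover all heavy balls. Let $k_0\ge1$ be the largest index with $t_{k_0}\ge1/2$. By \eqref{Eq:smallball} with $\eta=1/(4e)$, each ball of radius $8\varepsilon_0$ has probability at most $(4e)^{-k_0}$. Therefore $J\ge\frac14(4e)^{k_0}\ge e^{k_0}$. It remains to note that $k_0\lambda_1\ge1-t_{k_0+1}>1/2$.
\end{proof}

\begin{lemma}\label{Lem:compute}
In case (a) of Corollary~\ref{Cor:explicit} we have $\alpha\asymp1+\norm{d\Sigma/\tr\Sigma-I}_F$. In case (b) we have $\alpha\asymp1+\norm m$.
\end{lemma}

\begin{proof}
In this proof $c$ and $C$ are universal. In both cases we use \eqref{Eq:alpha} and $\alpha\ge1$.

\textbf{To (a):} By scaling we may assume $\tr\Sigma=d$. Let $\lambda_i$ be the eigenvalues of $\Sigma$, and put $D:=\norm{\Sigma-I}_F\le d$. The function $M(x)$ is a constant multiple of $(\norm x/\norm{\Sigma^{-1/2}x})^n$, and the direction of $\Sigma^{-1/2}X$ is uniform. So, up to an additive constant, $W$ has the law of $-\frac n2\log Q$, where
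\[
 Q:=\langle\xi,\Sigma\xi\rangle/\norm\xi^2,\qquad\xi\sim\mathcal N(0,I).
\]
Note that $Q$ is independent of $\norm\xi$ and that $\E Q=1$.

The variable $T:=\norm\xi^2(Q-1)=\langle\xi,(\Sigma-I)\xi\rangle$ satisfies $\E T^2=2D^2$ and $\E T^4\le60D^4$. Hence $\E Q^2\le3$ and, by H\"older's inequality, $\E|Q-1|=\E|T|/d\ge cD/d$. Also
\[
 \E|Q-1|\le\E|Q-Q'|\le\E\big[\max\{Q,Q'\}\,|\log(Q/Q')|\big]\le C(\Var\log Q)^{1/2}.
\]
Thus $\alpha^2\ge\Var W\ge cD^2$.

For the converse let $p:=d/(4+4D)$, so that $2p/n\le1$. It suffices to show that $\Phi_W(2p/n)=\E Q^p\,\E Q^{-p}\le C$. The numbers $a_i:=p(\lambda_i-1)/d$ satisfy $\sum a_i=0$ and $\sum a_i^2\le1/16$. Since $Q-1=\E[T/d\mid Q]$, Jensen's inequality gives
\[
 \E Q^p\le\E e^{p(Q-1)}\le\E e^{pT/d}=\prod_i(1-2a_i)^{-1/2}\le e^{1/8}.
\]
Next let $\kappa:=\frac1d\sum\lambda_i^2=1+D^2/d\le1+D$ and $a:=d/(2\kappa)\ge2p$. For $t>0$ the function $\lambda\mapsto\log(1+2t\lambda)/\lambda$ is convex. Jensen's inequality with the weights $\lambda_i/d$ therefore yields
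\[
 \E e^{-t\langle\xi,\Sigma\xi\rangle}=\prod_i(1+2t\lambda_i)^{-1/2}\le(1+2t\kappa)^{-a}.
\]
Put $h(x):=\log\big(x^p\,\Gamma(x-p)/\Gamma(x)\big)$. Integration against $t^{p-1}/\Gamma(p)$ gives $\E\langle\xi,\Sigma\xi\rangle^{-p}\le d^{-p}e^{h(a)}$, while $\E\norm\xi^{-2p}=d^{-p}e^{h(d/2)}$. From $(\log\Gamma)''(x)\le x^{-1}+x^{-2}$ we get $-h'(x)\le(2p^2+4p)/x^2$ for $x\ge2p$. By independence,
\[
 \log\E Q^{-p}\le h(a)-h(d/2)\le(2p^2+4p)\,\frac{2D^2}{d^2}\le\frac94 .
\]

\textbf{To (b):} We may assume that $m$ points along the first axis. Then $\log M(X)$ equals a constant plus $\psi(\norm m\,\Theta)$, where $\Theta:=X_1/\norm X$ and
\[
 \psi(t):=\max_{r>0}\big(n\log r-r^2/2+rt\big).
\]
For $|t|\le\sqrt d$ we have $\psi'(t)=(t+\sqrt{t^2+4n})/2\asymp\sqrt d$. Hence $|W-W'|\asymp\norm m\sqrt d\,|\Theta-\Theta'|$.

Write $\Theta=X_1/(X_1^2+R^2)^{1/2}$, where $X_1\sim\mathcal N(\norm m,1)$ and $R^2\sim\chi^2_n$ are independent. Comparing the direction of $(X_1,R)$ with that of $(\norm m,\sqrt n)$ shows that $\Theta$ differs from a constant by at most
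\[
 \frac{2}{\sqrt n}\Big(\big|X_1-\norm m\big|+|R-\sqrt n|\Big).
\]
Both summands have Gaussian tails, uniformly in $n$. So $\Phi_W(1/(1+\norm m))\le C$, and $\alpha\le C(1+\norm m)$.

Conversely, $\sqrt n/2\le R\le2\sqrt n$ has probability at least $c$. For such $R$ we have $\partial\Theta/\partial X_1\ge c/\sqrt d$ whenever $|X_1-\norm m|\le1$. Thus $\Var\Theta\ge c/d$, and $\alpha^2\ge\Var W\ge c\norm m^2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AS94} S.~Aida and D.~Stroock. Moment estimates derived from Poincar\'e and logarithmic Sobolev inequalities. \emph{Math. Res. Lett.} 1 (1994), 75--86.

\bibitem{AK18} L.~M. Arutyunyan and E.~D. Kosov. Deviation of polynomials from their expectations and isoperimetry. \emph{Bernoulli} 24 (2018). arXiv:1603.05308.

\bibitem{Bob07} S.~G. Bobkov. On isoperimetric constants for log-concave probability distributions. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1910, Springer, 2007, 81--88.

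\bibitem{BH97} S.~G. Bobkov and C.~Houdr\'e. Isoperimetric constants for product probability measures. \emph{Ann. Probab.} 25 (1997), 184--205.

\bibitem{BGVV14} S.~Brazitikos, A.~Giannopoulos, P.~Valettas and B.-H. Vritsiou. \emph{Geometry of Isotropic Convex Bodies}. American Mathematical Society, 2014.

\bibitem{Che81} H.~Chernoff. A note on an inequality involving the normal distribution. \emph{Ann. Probab.} 9 (1981), 533--535.

\bibitem{CR23} D.~Cordero-Erausquin and L.~Rotem. Improved log-concavity for rotationally invariant measures of symmetric convex sets. \emph{Ann. Probab.} 51 (2023), 987--1003.

\bibitem{DP10} N.~Dafnis and G.~Paouris. Small ball probability estimates, $\psi_2$-behavior and the hyperplane conjecture. \emph{J. Funct. Anal.} 258 (2010), 1933--1964.

\bibitem{EJ90} B.~Efron and I.~M. Johnstone. Fisher's information in terms of the hazard rate. \emph{Ann. Statist.} 18 (1990), 38--62.

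\bibitem{Fra09} M.~Fradelizi. Concentration inequalities for $s$-concave measures of dilations of Borel sets and applications. \emph{Electron. J. Probab.} 14 (2009). Numbering as in arXiv:0807.0080.

\bibitem{FMW16} M.~Fradelizi, M.~Madiman and L.~Wang. Optimal concentration of information content for log-concave densities. In \emph{High Dimensional Probability VII}, Birkh\"auser, 2016, 45--60.

\bibitem{KM77} A.~J. Kinderman and J.~F. Monahan. Computer generation of random variables using the ratio of uniform deviates. \emph{ACM Trans. Math. Software} 3 (1977), 257--260.

\bibitem{KL25} B.~Klartag and J.~Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. \emph{Geom. Funct. Anal.} 35 (2025). arXiv:2412.15044.

\bibitem{Ley00} J.~Leydold. Automatic sampling with the ratio-of-uniforms method. \emph{ACM Trans. Math. Software} 26 (2000), 78--98.

\bibitem{NRS21} V.~Natarovskii, D.~Rudolf and B.~Sprungk. Quantitative spectral gap estimate and Wasserstein contraction of simple slice sampling. \emph{Ann. Appl. Probab.} 31 (2021), 806--825.

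\bibitem{NSV03} F.~Nazarov, M.~Sodin and A.~Volberg. The geometric Kannan--Lov\'asz--Simonovits lemma, dimension-free estimates for the distribution of the values of polynomials, and the distribution of the zeros of random analytic functions. \emph{St. Petersburg Math. J.} 14 (2003), 351--366.

\bibitem{PRSW24} S.~Power, D.~Rudolf, B.~Sprungk and A.~Q. Wang. Weak Poincar\'e inequality comparisons for ideal and hybrid slice sampling. arXiv:2402.13678, 2024.

\bibitem{RR99} G.~O. Roberts and J.~S. Rosenthal. Convergence of slice sampler Markov chains. \emph{J. R. Stat. Soc. Ser. B} 61 (1999), 643--660.

\bibitem{RR02} G.~O. Roberts and J.~S. Rosenthal. The polar slice sampler. \emph{Stoch. Models} 18 (2002), 257--280.

\bibitem{RS24} D.~Rudolf and P.~Sch\"ar. Dimension-independent spectral gap of polar slice sampling. \emph{Stat. Comput.} 34 (2024). Numbering as in arXiv:2305.03685.

\bibitem{RS26} D.~Rudolf and P.~Sch\"ar. Dimension-independent spectral gap of Gibbsian polar slice sampling. arXiv:2612.33243, 2026.

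\bibitem{Sch23} P.~Sch\"ar. Wasserstein contraction and spectral gap of slice sampling revisited. \emph{Electron. J. Probab.} 28 (2023). arXiv:2305.16984.

\bibitem{SHR23} P.~Sch\"ar, M.~Habeck and D.~Rudolf. Gibbsian polar slice sampling. In \emph{Proceedings of the 40th International Conference on Machine Learning}, 2023. arXiv:2302.03945.

\end{thebibliography}

\end{document}
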